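\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\agents}{\mathcal{N}}
\newcommand{\FA}{\mathsf{FA}}
\newcommand{\ESW}{\mathsf{ESW}}
\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\eps}{\varepsilon}

\title{Egalitarian Guarantees for Friends and Enemies Games\\ with Prescribed Coalition Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many friends every agent can be guaranteed when $n$ agents must be divided into coalitions of prescribed sizes and friendship need not be mutual. We prove that for every $\eps\in(0,1/2]$ there is a constant $C=O(\eps^{-54})$ with the following property. If each prescribed size is at least $\eps n$, then some partition with exactly these sizes places every agent who has $f$ friends together with at least $\lfloor f/C\rfloor$ of them. One member of each coalition may be fixed in advance, and nothing is assumed about the friendship graph. More generally, in additively separable hedonic games with nonnegative values, every agent can be given her $1$-out-of-$C$ maximin share. It follows that under Friends Appreciation, if everyone has at least $C$ friends, such size constraints reduce the optimal egalitarian welfare by at most a constant factor. It also follows that every digraph of minimum out-degree at least $C's$, for an absolute constant $C'$, has a bisection that separates two given vertices and in which both halves have minimum out-degree at least $s$. This strengthens the statement asked for in the digraph splitting problem of Stiebitz and Alon. The proofs are topological and do not give a polynomial-time algorithm.
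\end{abstract}

\section{Introduction}

In a hedonic game~\cite{DG80,BJ02}, agents are partitioned into coalitions, and each agent cares only about who is in her own coalition. In \emph{Friends and Enemies Games}~\cite{DBHS06}, each agent simply names her friends. Under \emph{Friends Appreciation} ($\FA$) preferences, she wants as many friends as possible and uses the number of enemies to break ties.

Elkind, Flammini and Varricchio~\cite{EFV25} recently studied the \emph{egalitarian welfare} of these games, that is, the utility of the worst-off agent. They observed that under $\FA$ the optimum lies within $1$ of $f_{\min}$, the smallest number of friends of any agent. The reason is that all agents can be kept together. Accordingly, their deterministic algorithm for general instances never separates an agent from a friend, and it attains a ratio below $2$ whenever $f_{\min}\ge2$.

This solution is unavailable when students are assigned to classes or employees to teams. There the number and the sizes of the coalitions are given, and friendships have to be cut. What can then be promised to \emph{every} agent? A random partition into $k$ equal coalitions gives each agent about a $1/k$ fraction of her friends in expectation, but in a large population it may leave some agents with none. The Lov\'asz Local Lemma repairs this if nobody is named by too many others. Without such a bound, it has been asked whether any fixed number of friends per agent allows two nonempty coalitions in which everyone keeps two friends, even with no condition on their sizes~\cite{Sti95,Alo06}.

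\subsection{Our Contribution}

We show that a constant share can be promised to all agents at once, provided that no coalition is required to be a vanishing fraction of the population.

Our main result (Theorem~\ref{thm:main}) concerns additively separable hedonic games with nonnegative, possibly asymmetric, values. Suppose that sizes $n_1,\dots,n_k\ge\eps n$ and one member of each coalition are prescribed. Then there is a partition that meets these requirements exactly and gives every agent her $1$-out-of-$C$ maximin share, where $C=O(\eps^{-54})$ depends only on $\eps$. When the values are $0$ or $1$, this means that an agent with $f$ friends keeps at least $\lfloor f/C\rfloor$ of them. Polynomial dependence on $1/\eps$ is unavoidable, since $C$ must be at least $1/\eps$ (Example~\ref{ex:circulant}).

For $\FA$ games with $f_{\min}\ge C$, we deduce that the optimal egalitarian welfare under such size constraints is $\Theta_\eps(f_{\min})$ (Corollary~\ref{cor:FA}). For digraphs, we deduce that minimum out-degree $O(s)$ forces a bisection with minimum out-degree $s$ on both sides, with any two given vertices in different halves (Corollary~\ref{cor:bisection}). This gives a positive answer, in a balanced and rooted form, to the question of Stiebitz and Alon. It also answers a question of Mina\v{r}\'ik, Moran and Skotnica~\cite{MMS22}, although not with the out-degree $3$ that they suggest.

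The proof has two parts. Section~\ref{sec:split} finds two nonempty coalitions with no control over their sizes. Section~\ref{sec:sizes} uses that result as a black box to obtain exact sizes. We have not optimized the constants, which are large. All our results are existence results. They do not address the question in~\cite{EFV25} of approximating the unconstrained optimum in polynomial time.

\subsection{Related Work}

Waxman, Kraus and Hazon~\cite{WKH20} study egalitarian welfare when the number of coalitions is restricted. Li et al.~\cite{LMNS23} and Deligkas et al.~\cite{DEIKS25} study fair and balanced partitions of undirected friendship graphs. Schierreich and Schlotter~\cite{SS26} determine the complexity of individual rationality under constraints on the number and sizes of coalitions. The maximin share is due to Budish~\cite{Bud11}.

In graph theory, Stiebitz~\cite{Sti95} and Alon~\cite{Alo06} asked whether there is a finite $F(s,t)$ such that every digraph of minimum out-degree at least $F(s,t)$ splits into two nonempty parts of minimum out-degrees at least $s$ and $t$. Thomassen~\cite{Tho83} proved $F(1,1)=3$. Christoph, Petrova and Steiner~\cite{CPS25} reduced the general question to $F(2,2)$. Yang et al.~\cite{YBWW18} answered it for tournaments, where they also obtain bisections, and for bounded in-degree. The closest earlier result is the recent bound $F(s,1)\le4s$~\cite{Fuz26}; that paper leaves $F(2,2)$ open. We use threshold closures and peeling orders as it does, but not its method of shortening closed walks.

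Mina\v{r}\'ik, Moran and Skotnica~\cite{MMS22} consider partitions in which everyone keeps one friend. They ask whether a constant out-degree allows any two given agents to be separated, and prove this when in-degrees are suitably bounded.

The form of Theorem~\ref{thm:main}, with prescribed sizes and roots, follows the Gy\H{o}ri--Lov\'asz theorem~\cite{Gyo76,Lov77}, with degree in place of connectivity. Our use of the Borsuk--Ulam theorem is modelled on necklace splitting~\cite{AW86}. The orderings in Lemma~\ref{lem:sweep} are inspired by directed $s$--$t$ numberings and rubber band embeddings~\cite{LLW88,CR94}.

\section{Model and Preliminaries}

\subsection{Friends and Enemies Games}

Let $\agents$ be a set of $n$ agents. For a partition $\pi$ of $\agents$, let $\pi(i)$ be the coalition containing $i$. In an \emph{additively separable hedonic game}, agent $i$ has a value $v_i(j)$ for each $j\ne i$, and her utility is $u_i(\pi)=\sum_{j\in\pi(i)\setminus\{i\}}v_i(j)$. The \emph{egalitarian welfare} is $\ESW(\pi)=\min_i u_i(\pi)$.

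In an $\FA$ game, agent $i$ has a set $F_i$ of $f_i$ friends, and all other agents are her enemies. As in~\cite{EFV25}, a friend has value $1$ and an enemy has value $-1/n$. We write $f_{\min}=\min_i f_i$.

\subsection{Prescribed Sizes and Shares}

An \emph{$\eps$-specification} consists of $k\ge2$ integers $n_1,\dots,n_k\ge\eps n$ with sum $n$, together with distinct agents $\ell_1,\dots,\ell_k$ called \emph{leaders}. A partition $\{P_1,\dots,P_k\}$ \emph{meets} it if $|P_j|=n_j$ and $\ell_j\in P_j$ for all $j$.

For nonnegative values and a positive integer $C$, the \emph{$1$-out-of-$C$ maximin share} $\MMS_i^C$ is the largest $\mu$ such that $\agents\setminus\{i\}$ can be divided into $C$ possibly empty groups, each worth at least $\mu$ to $i$. If $i$ values her friends at $1$ and everyone else at $0$, then $\MMS_i^C=\lfloor f_i/C\rfloor$.

\subsection{Cohesive Sets and Closures}

A \emph{network} is a finite loopless digraph with arc weights $\omega(u,v)\in[0,1]$; a missing arc has weight $0$. Its vertex set is denoted by $V$. The \emph{weight of $v$ into $S$} is $d(v,S)=\sum_{u\in S}\omega(v,u)$, and the \emph{degree} of $v$ is $d(v,V)$. For $t\ge1$ we use the following terms.
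\begin{itemize}
\item A set $S$ is \emph{$t$-cohesive} if $d(v,S)\ge t$ for all $v\in S$. A \emph{$t$-core} is a nonempty $t$-cohesive set.
\item A \emph{split} is a partition $(R,B)$ of $V$ into two $1$-cohesive sets, one of which may be empty. We call $R$ red and $B$ blue.
\item A set $S$ \emph{$t$-absorbs} a set $M$ disjoint from it if $M$ can be ordered so that each of its vertices has weight at least $t$ into the union of $S$ and the earlier vertices of $M$.
\item The \emph{closure} $\cl_t(S)$ is obtained from $S$ by repeatedly adding a vertex that has weight at least $t$ into the current set. A set is \emph{$t$-closed} if it equals its closure.
\end{itemize}
Unions of $t$-cohesive sets are $t$-cohesive. If $S$ $t$-absorbs $M$ and $M'\subseteq M$, then $S\cup(M\setminus M')$ $t$-absorbs $M'$. Dividing all weights by $t$ gives another network, so statements about $1$-cohesive sets can be rescaled to statements about $t$-cohesive sets.

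\begin{observation}\label{obs:basic}
The following hold in every network.
\begin{enumerate}
\item[(a)] If $S$ contains no $t$-core, then $S$ can be ordered so that each vertex has weight less than $t$ into the later vertices of $S$.
\item[(b)] For every set $S$ and vertex $u$, we have $\cl_{t+1}(S)\setminus\{u\}\subseteq\cl_t(S\setminus\{u\})$.
\item[(c)] If $S$ is linearly ordered, $v\notin S$ and $d(v,S)\ge2t+1$, then $v$ can be inserted into the order so that it has weight at least $t$ into each side.
\end{enumerate}
\end{observation}

\begin{proof}
For (a), repeatedly remove a vertex with weight less than $t$ into the remaining set. For (b), follow the order in which the closure is built; omitting $u$ costs each vertex at most $1$. For (c), insert $v$ after the shortest initial segment into which it has weight at least $t$. That weight is less than $t+1$.
\end{proof}

\section{Two Coalitions of Unrestricted Sizes}\label{sec:split}

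\begin{theorem}\label{thm:split}
If every vertex of a nonempty network has degree at least $100$, then its vertex set can be partitioned into two $1$-cores.
\end{theorem}

Throughout this section, $G$ is a network as in the theorem. We first construct a red--blue coloring in which only certain \emph{seeds} lack weight into their own color. We then repair all seeds simultaneously. The seeds come from a smallest set that absorbs the whole network, so their needs cannot be funneled through a small bottleneck. This is the property that the Borsuk--Ulam theorem will require.

\subsection{A Hall-Type Condition}

Fix a set $Z$ of minimum size with $\cl_4(Z)=V$.

\begin{lemma}\label{lem:hall}
Let $\emptyset\ne Z_0\subseteq Z$ and $F\subseteq V$. If $d(z,\cl_5(F))\ge5$ for every $z\in Z_0$, then $|F|>|Z_0|$. In particular, $\cl_5(Z)\ne V$.
\end{lemma}

\begin{proof}
The set $F$ is nonempty; choose $u\in F$. By Observation~\ref{obs:basic}(b), every $z\in Z_0$ has weight at least $4$ into $\cl_4(F\setminus\{u\})$, so it belongs to that set. Hence the $4$-closure of $(Z\setminus Z_0)\cup(F\setminus\{u\})$ contains $Z$ and therefore equals $V$. Minimality of $Z$ gives $|F|-1\ge|Z_0|$. For the last claim, take $F=Z_0=Z$.
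\end{proof}

\subsection{Resolving Conflicts in an Acyclic Network}

An \emph{unfolding} of $G$ is an acyclic network $H$ with a map $\varphi\colon V(H)\to V$ satisfying two conditions. The map $\varphi$ is injective on the out-neighbors of each vertex, and every arc $(u,v)$ of $H$ has weight $\omega(\varphi(u),\varphi(v))$. Thus $H$ is built from copies of vertices and arcs of $G$.

The next lemma turns overlapping red and blue supports into disjoint ones.

\begin{lemma}\label{lem:uncross}
Let $a\ge1$ and $\theta=3a+5$. Let $H$ be an unfolding of $G$ with vertex set $Q\cup R\cup B$, where $Q$ is disjoint from $R\cup B$. The vertices of $Q$, called \emph{requests}, have no incoming arcs, are mapped injectively into $Z$, and are each labeled red or blue. Some vertices that lie in exactly one of $R$ and $B$ are designated as \emph{terminals}. Suppose that, in $H$,
\begin{itemize}
\item every red request and every nonterminal of $R$ has weight at least $\theta$ into $R$;
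\item every blue request and every nonterminal of $B$ has weight at least $\theta$ into $B$.
\end{itemize}
Then $H$ has a red--blue coloring in which requests have their labels, terminals in $R$ are red, terminals in $B$ are blue, and every nonterminal, including every request, has weight at least $a$ into its own color.
\end{lemma}

\begin{proof}
Order $V(H)$ so that each vertex comes after its out-neighbors.

\emph{Step 1: fixing the uncontested vertices.} Going through $R\cup B$ in this order, we declare each vertex either \emph{fixed} or \emph{open}. Terminals are fixed. A nonterminal $v$ is treated as follows.
\begin{itemize}
\item If it has weight at least $2a+5$ into open vertices, it is open and is called a \emph{relay}.
\item Otherwise, if $v\in R\cap B$, it is open and is called \emph{free}.
\item Otherwise, it is fixed.
\end{itemize}
Each fixed vertex lies in exactly one of $R$ and $B$, and we color it accordingly.

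A nonterminal of $R$ that is not a relay has weight at least $\theta-(2a+5)=a$ into fixed red vertices, and similarly for $B$. So fixed nonterminals are already satisfied, and free vertices are satisfied with either color. Call a request \emph{active} if it has weight at least $2a+5$ into open vertices. By the same calculation, all other requests are already satisfied. Let $N$ be the number of active requests.

\emph{Step 2: an odd map.} Give each open vertex and each active request $v$ a vector $\lambda_v\in\mathbb R^{N+1}$, to be chosen below. For $y$ in the unit sphere $\mathbb S^N\subseteq\mathbb R^{N+1}$, define numbers $x_v$ in the above order. If $v$ is free, put $x_v=\langle\lambda_v,y\rangle$. If $v$ is a relay or an active request, put
\begin{gather*}
p_v=\max\Bigl\{0,\ \max_T\min_{u\in T}x_u\Bigr\},\qquad
q_v=\max\Bigl\{0,\ \max_T\min_{u\in T}(-x_u)\Bigr\},\\
x_v=p_v-q_v+p_vq_v\langle\lambda_v,y\rangle .
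\end{gather*}
Here $T$ ranges over the sets of open out-neighbors of $v$ with $d(v,T)\ge a$.

Thus $p_v>0$ if and only if $v$ has weight at least $a$ into positive open vertices, and $q_v>0$ has the same meaning for negative ones. Moreover, $x_v>0$ implies $p_v>0$, and $x_v<0$ implies $q_v>0$. Each $x_v$ is a continuous semialgebraic function of $(y,\lambda)$. It is odd in $y$, because by induction replacing $y$ with $-y$ exchanges $p_v$ and $q_v$.

\emph{Step 3: choosing the vectors.} Call $v$ an \emph{accidental zero} if $x_v=0$ and either $v$ is free or $p_vq_v>0$. We claim that $\lambda$ can be chosen so that, for every $y$, there are at most $N$ accidental zeros.

Let $m$ be the dimension of the space of all $\lambda$, and fix a set $U$ of $N+1$ vertices. Given $y$ and the vectors of all earlier vertices, $v$ can be an accidental zero only if $\lambda_v$ lies in one affine hyperplane. Hence, for fixed $y$, the choices of $\lambda$ that make all of $U$ accidental zeros form a semialgebraic set of dimension at most $m-N-1$. The set of such pairs $(y,\lambda)$ therefore has dimension at most $m-1$, and so does its projection to the space of $\lambda$. We have used two standard facts about semialgebraic sets~\cite{BCR98}: the dimension of a set is at most that of its base plus the largest dimension of a fiber, and projection does not increase dimension. There are finitely many sets $U$, so some $\lambda$ avoids all these projections. This proves the claim.

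\emph{Step 4: applying the Borsuk--Ulam theorem.} Every continuous odd map $\mathbb S^N\to\mathbb R^N$ has a zero. So there is a $y$ with $x_z=0$ for all active requests $z$. Let $F$ be the set of open vertices that are accidental zeros at $y$. Let $Q_0$ be the set of active requests that are not accidental zeros. The claim gives $|F|+(N-|Q_0|)\le N$, that is,
\begin{equation}\label{eq:count}
|F|\le|Q_0| .
\end{equation}

If $x_v=0$ and $v$ is not an accidental zero, then $p_v=q_v=0$. Such a vertex has weight less than $a$ into positive open vertices and less than $a$ into negative ones. It therefore has weight more than $5$ into open vertices of value zero. By induction along the order, $\varphi$ maps all open vertices of value zero into $\cl_5(\varphi(F))$. It follows that every vertex of $\varphi(Q_0)$ has weight at least $5$ into this closure in $G$.

If $Q_0$ were nonempty, Lemma~\ref{lem:hall} would give $|F|\ge|\varphi(F)|>|Q_0|$, contradicting~\eqref{eq:count}. So $Q_0=\emptyset$. Then $F=\emptyset$, and no open vertex has value zero.

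Color the positive open vertices red and the negative ones blue. Every relay has weight at least $a$ into its own color. Every active request has $p_z,q_z>0$, so it has weight at least $a$ into both colors.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:split}}

It suffices to find two disjoint $1$-cores $P$ and $P'$. Indeed, we can then enlarge $P$ by a maximal subset of $V\setminus(P\cup P')$ that it $1$-absorbs. Each vertex left outside both sets has weight less than $1$ into the enlarged set, so the complement of that set is also a $1$-core. Assume, for a contradiction, that
\begin{equation}\label{eq:assume}
\text{$G$ has no two disjoint $1$-cores.}
\end{equation}

{\bf Stage 1: the seeds.} Choose an inclusion-maximal set $A$ with $Z\subseteq A\ne V$ that is $64$-closed and satisfies $d(v,A)\ge4$ for all $v\in A\setminus Z$. Such sets exist, since $\cl_{64}(Z)\subseteq\cl_5(Z)\ne V$ by Lemma~\ref{lem:hall}.

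As $\cl_4(A)=V$, some $u\notin A$ has $d(u,A)\ge4$. By maximality, $\cl_{64}(A\cup\{u\})=V$. Observation~\ref{obs:basic}(b) shows that $\cl_{63}(A)$ contains $V\setminus\{u\}$, and hence also $u$. Thus $A$ $63$-absorbs $K=V\setminus A$.

Since $A$ is $64$-closed, $K$ is a $36$-core. By~\eqref{eq:assume}, $A$ contains no $1$-core. So we can order $A$ such that each vertex has weight less than $1$ into the later ones. Call $v\in A$ a \emph{seed} if $d(v,A)<4$. Seeds belong to $Z$ and have weight at least $96$ into $K$. Every other vertex of $A$ has weight at least $3$ into earlier vertices of $A$.

{\bf Stage 2: a preliminary coloring.} We build a new linear order $\prec$ on $V$. First insert the vertices of $A$ in the order just chosen, and then those of $K$ in the order in which they are absorbed. Seeds are inserted anywhere. By Observation~\ref{obs:basic}(c), we can insert the other vertices so that
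\begin{itemize}
\item each nonseed of $A$ has weight at least $1$ into $A$ on each side;
\item each vertex of $K$ has weight at least $31$ on each side.
\end{itemize}

Let $V_1$ be the shortest initial segment of $\prec$ for which $V_1\cap K$ contains a $1$-core, and let $V_2=V\setminus V_1$. For $c\in\{1,2\}$, put $A_c=A\cap V_c$ and $W_c=K\cap V_c$.

The set $W_1$ contains no $2$-core. Otherwise, deleting the last vertex of $V_1$ from that core would leave a $1$-core in a shorter segment. By~\eqref{eq:assume}, $W_2$ contains no $2$-core either. Since $K$ is a $2$-core, both $V_1$ and $V_2$ are nonempty. The first and last vertices of $\prec$ must be seeds, so $A_1$ and $A_2$ are nonempty.

Color $A_1$ red and $A_2$ blue. These colors are final, and every nonseed of $A$ has weight at least $1$ into its own color within $A$.

Order each $W_c$ by Observation~\ref{obs:basic}(a) with $t=2$, and discard the arcs from a vertex of $W_c$ to later vertices of $W_c$. Now each $W_c$ induces an acyclic network, and every $v\in W_c$ satisfies
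\begin{equation}\label{eq:W}
d(v,W_c\cup A_c)\ge29,\qquad d(v,W_1\cup W_2)\ge34 .
\end{equation}
The unfoldings below use only the remaining arcs.

The plan is as follows. A red seed can obtain support by passing through $W_2$, then $W_1$, and ending in $A_1$. A blue seed can pass through $W_1$, then $W_2$, and end in $A_2$. We resolve the conflicts first in $W_1$ and then in $W_2$.

{\bf Stage 3: coloring $W_1$.} Form an unfolding with one request for each seed, labeled with that seed's color. Its other vertices are those of $W_2$, $W_1$ and $A_1$, and a second copy $W_2'$ of $W_2$. Its arcs are the copies of the arcs of $G$ that go
\begin{itemize}
\item from red requests to $W_2\cup W_1$, and from blue requests to $W_1\cup W_2'$;
\item from $W_2$ to $W_2\cup W_1$;
\item from $W_1$ to $W_1\cup A_1\cup W_2'$.
\end{itemize}
This network is acyclic. Take
\[
R=W_2\cup W_1\cup A_1,\qquad B=W_1\cup W_2',
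\]
with terminals $A_1\cup W_2'$. By~\eqref{eq:W}, Lemma~\ref{lem:uncross} applies with $a=8$ and $\theta=29$.

Let $R_1$ and $B_1$ be the red and blue parts of $W_1$ in the resulting coloring, and let $R_2$ be the red part of $W_2$. Translated back to $G$, the conclusion is:
\begin{itemize}
\item[(i)] red seeds and vertices of $R_2$ have weight at least $8$ into $R_2\cup R_1$;
\item[(ii)] vertices of $R_1$ have weight at least $8$ into $R_1\cup A_1$;
\item[(iii)] blue seeds and vertices of $B_1$ have weight at least $8$ into $B_1\cup W_2$.
\end{itemize}

{\bf Stage 4: coloring the rest.} Form a second unfolding with the same requests and with the vertices of $B_1$, $W_2$, $R_1$ and $A_2$. Its arcs go
\begin{itemize}
\item from requests to $B_1\cup W_2\cup R_1$;
\item from $B_1$ to $B_1\cup W_2$;
\item from $W_2$ to $W_2\cup R_1\cup A_2$.
\end{itemize}
It is again acyclic. Take
\[
R=R_2\cup R_1,\qquad B=B_1\cup W_2\cup A_2,
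\]
with terminals $R_1\cup A_2$. By (i), (iii) and~\eqref{eq:W}, Lemma~\ref{lem:uncross} applies with $a=1$ and $\theta=8$.

This time every vertex of $K$ occurs exactly once, so we obtain a coloring of $K$ in which $R_1$ is red. Combine it with the coloring of $A$. Seeds and vertices of $B_1\cup W_2$ have weight at least $1$ into their own color by the lemma. The same holds for $R_1$ by (ii), and for the nonseeds of $A$ by Stage~2. Both colors occur, so they form two disjoint $1$-cores. This contradicts~\eqref{eq:assume}. \qed

\section{Coalitions of Prescribed Sizes}\label{sec:sizes}

We now state our main result. Put $\Lambda=102\cdot515=52530$ and, for $\eps\in(0,1/2]$,
\[
h(\eps)=\bigl\lceil\log_{3/2}(18/\eps)\bigr\rceil+\bigl\lceil\log_{3/2}(1/\eps)\bigr\rceil,
\qquad C(\eps)=\Lambda^{h(\eps)+1}.
\]
Since $\log_{3/2}\Lambda<27$, we have $C(\eps)=O(\eps^{-54})$.

\begin{theorem}\label{thm:main}
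Let $\eps\in(0,1/2]$ and $C=C(\eps)$. For every additively separable hedonic game with nonnegative values and every $\eps$-specification, there is a partition $\pi$ that meets the specification and satisfies $u_i(\pi)\ge\MMS_i^C$ for all agents $i$.
\end{theorem}

Theorem~\ref{thm:split} alone may give two cores of very unequal sizes. To control the sizes, we show that any gap between attainable sizes forces an equally long run of consecutive attainable sizes.

\subsection{Moving One Agent at a Time}

\begin{lemma}\label{lem:sweep}
Let $(R,M,B)$ be a partition of the vertex set of a network. Suppose that $R$ and $B$ are $1$-cohesive and that each of them $5$-absorbs $M$. Then $M$ can be ordered so that $(R\cup M',\,B\cup(M\setminus M'))$ is a split for every initial segment $M'$.
\end{lemma}

\begin{proof}
Put $x_u=0$ on $R$ and $x_u=1$ on $B$. For $x\in[0,1]^M$ and $v\in M$, let
\[
L_v=\min_T\max_{u\in T}x_u,\qquad U_v=\max_T\min_{u\in T}x_u,
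\]
where $T$ ranges over the sets with $d(v,T)\ge1$. The weight of $v$ into vertices of value below $L_v$ is less than $1$. Since $v$ has degree at least $5$, it follows that $L_v\le U_v$. Both quantities are continuous in $x$. By Brouwer's fixed point theorem, we can choose $x$ so that $x_v=(L_v+U_v)/2$ for all $v\in M$.

No vertex of $M$ has value $0$. Otherwise, the first such vertex in the order in which $B$ absorbs $M$ would have $U_v>0$, and hence $x_v>0$. Symmetrically, no vertex of $M$ has value $1$.

Order $M$ by increasing value. It remains to break ties within each set $E\subseteq M$ of vertices of equal value. Insert the vertices of $E$ one at a time, in the order in which $R$ absorbs them.
\begin{itemize}
\item If $L_v<U_v$, then $v$ has weight at least $1$ into strictly smaller values and at least $1$ into strictly larger values. Insert it anywhere in $E$.
\item If $L_v=U_v$, then $v$ has weight less than $2$ outside $E$. It therefore has weight at least $3$ into the vertices of $E$ already inserted. Insert it by Observation~\ref{obs:basic}(c), with weight at least $1$ on each side.
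\end{itemize}
Now every $v\in M$ has weight at least $1$ into $R$ together with its predecessors, and at least $1$ into $B$ together with its successors.
\end{proof}

\subsection{Gaps Between Attainable Sizes}

Fix a set $T$ of \emph{marked} vertices, and write $m(S)=|S\cap T|$. Let
\[
\Sigma=\{m(R): (R,B)\text{ is a split}\}.
\]
If all degrees are at least $1$, then $\Sigma$ contains $0$ and $|T|$. Exchanging the colors shows that $\Sigma$ is symmetric about $|T|/2$.

\begin{theorem}\label{thm:gap}
Suppose that every vertex has degree at least $\Lambda$. If $\alpha<\beta$ are successive elements of $\Sigma$, then $\Sigma$ contains $\beta-\alpha+1$ consecutive integers.
\end{theorem}

The proof uses a binary search across the gap. Suppose that $\alpha<\beta$ and that no split has $\alpha<m(R)<\beta$. A \emph{$t$-bracket} is a partition $(X,K,Y)$ of $V$ such that
\begin{itemize}
\item $X$ and $Y$ are $t$-cohesive;
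\item every vertex of $K$ has weight less than $t$ into $X$ and less than $t$ into $Y$;
\item $m(X)\le\alpha$ and $m(X\cup K)\ge\beta$.
\end{itemize}
In particular, $K\ne\emptyset$. A bracket is \emph{minimal} if no $t$-bracket has a middle part properly contained in $K$. The \emph{reflection} of this situation exchanges $X$ with $Y$ and replaces $(\alpha,\beta)$ by $(|T|-\beta,|T|-\alpha)$. It preserves the definitions and the difference $\beta-\alpha$.

\begin{lemma}\label{lem:bracket}
Let $(X,K,Y)$ be a minimal $t$-bracket in which every vertex of $K$ has degree at least $\delta\ge2t+1$. Let $K=K_1\cup K_2$ be a partition into two $t$-cores. Then, after possibly reflecting and exchanging $K_1$ with $K_2$, there is a set $M\subseteq K_2$ such that
\begin{enumerate}
\item[(a)] $X\cup K_1$ $t$-absorbs $M$;
\item[(b)] $m(X\cup K_1)\le\alpha$ and $m(X\cup K_1\cup M)\ge\beta$;
\item[(c)] $K_2\setminus M$ is $(\delta-2t)$-cohesive.
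\end{enumerate}
\end{lemma}

\begin{proof}
The pair $(X\cup K_1,Y\cup K_2)$ is a split, so $m(X\cup K_1)$ is at most $\alpha$ or at least $\beta$. After reflecting and exchanging if necessary, it is at most $\alpha$.

Let $M$ be a maximal subset of $K_2$ that is $t$-absorbed by $X\cup K_1$. Put $X'=X\cup K_1\cup M$ and $K'=K_2\setminus M$. Each vertex of $K'$ has weight less than $t$ into $X'$ and less than $t$ into $Y$, which gives (c). Hence $(X',K'\cup Y)$ is a split. If $m(X')\le\alpha$, then $(X',K',Y)$ is a $t$-bracket with a smaller middle part, contradicting minimality. So $m(X')\ge\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
It suffices to find $(R,M,B)$ as in Lemma~\ref{lem:sweep} with $m(M)\ge\beta-\alpha$, because moving one vertex changes $m$ by at most $1$.

{\bf Stage 1: a region that one color can absorb.} The triple $(\emptyset,V,\emptyset)$ is a $515$-bracket. Take a minimal $515$-bracket $(X,K,Y)$. Its middle part is $(100\cdot515)$-cohesive. By Theorem~\ref{thm:split}, rescaled, $K$ can be partitioned into two $515$-cores.

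Apply Lemma~\ref{lem:bracket}, reflecting the gap if necessary, and call the resulting set $M_0$. Put $P=X\cup K_1$ and $P'=Y\cup(K_2\setminus M_0)$. Then $(P,M_0,P')$ is a partition of $V$ with the following properties:
\begin{itemize}
\item $P$ and $P'$ are $515$-cohesive, and $P$ $515$-absorbs $M_0$;
\item every vertex of $M_0$ has weight at least $515$ into $M_0\cup P'$;
\item $m(P)\le\alpha$ and $m(P\cup M_0)\ge\beta$.
\end{itemize}
From now on, ``earlier'' refers to the order in which $P$ absorbs $M_0$.

{\bf Stage 2: a second search inside this region.} Let $G'$ be the network obtained by deleting $P$, with marked set $T\setminus P$. Put $\alpha'=\alpha-m(P)\ge0$ and $\beta'=\beta-m(P)$. Adding $P$ to the red side turns a split of $G'$ into a split of the whole network. Hence no split of $G'$ has $\alpha'<m(R)<\beta'$.

Let $Y_0$ be the $5$-closure of $P'$ in $G'$, and let $K_0=M_0\setminus Y_0$. Then $K_0$ is $510$-cohesive, so $(K_0,Y_0)$ is a split of $G'$.

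Suppose first that $m(K_0)\le\alpha'$. Then we can take
\[
R=P\cup K_0,\qquad M=M_0\setminus K_0,\qquad B=P'.
\]
Both $R$ and $B$ are $1$-cohesive and $5$-absorb $M$, and $m(M)\ge\beta'-\alpha'=\beta-\alpha$.

Otherwise $m(K_0)\ge\beta'$, and $(\emptyset,K_0,Y_0)$ is a $5$-bracket of $G'$. Take a minimal $5$-bracket of $G'$ whose middle part lies in $K_0$, and now denote it by $(X,K,Y)$. Each $v\in K$ has weight less than $10$ into $X\cup Y$. It therefore has weight at least $505$ into $K$. It also has weight at least $505$ into the union of $P$ and the earlier vertices of $K$.

{\bf Stage 3: two cores that do not block each other.} Define a network $G''$ on $K$ as follows.
\begin{itemize}
\item If $v$ has weight at least $500$ into earlier vertices of $K$, keep only those arcs of $v$.
\item Otherwise $v$ has weight at least $5$ into $P$, and we keep all its arcs into $K$.
\end{itemize}
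All degrees in $G''$ are at least $500$. By Theorem~\ref{thm:split}, $K$ can be partitioned into two $5$-cores $K_1,K_2$ of $G''$.

These are also $5$-cores of $G'$. Moreover, $P$ $5$-absorbs each $K_j$ on its own, since every vertex of $K_j$ has weight at least $5$ either into $P$ or into earlier vertices of $K_j$.

Apply Lemma~\ref{lem:bracket} in $G'$ with $t=5$ and $\delta=515$. After a possible exchange of roles, we obtain $M\subseteq K_2$ with $m(M)\ge\beta-\alpha$. Take
\[
B=X\cup K_1,\qquad R=P\cup Y\cup(K_2\setminus M).
\]
Both sets are $1$-cohesive. The set $B$ $5$-absorbs $M$ by the lemma. The set $R$ $5$-absorbs $M$ because $P$ $5$-absorbs $K_2$. So $(R,M,B)$ is as required.
\end{proof}

We need two consequences of Theorem~\ref{thm:gap}.

\begin{lemma}\label{lem:third}
If every vertex has degree at least $\Lambda$ and $|T|\ge2$, then some split has at least $|T|/3$ marked vertices on each side.
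\end{lemma}

\begin{proof}
Let $\alpha$ be the largest element of $\Sigma$ with $\alpha\le|T|/2$, and let $\beta=|T|-\alpha$. If $\beta-\alpha\le1$, then $\alpha=\lfloor|T|/2\rfloor\ge|T|/3$.

Otherwise, $\alpha$ and $\beta$ are successive elements of $\Sigma$. The run of $\beta-\alpha+1$ integers given by Theorem~\ref{thm:gap} lies in $[0,\alpha]$ or in $[\beta,|T|]$. Hence $\beta-\alpha\le\alpha$, that is, $\alpha\ge|T|/3$.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $H$ and $H'$ be disjoint $\Lambda$-cores. Then there is an integer interval $[p,q]\subseteq[0,|H|+|H'|]$ with $q-p\ge\min\{|H|,|H'|\}$ such that each of its integers is the red size of a split of $H\cup H'$.
\end{lemma}

\begin{proof}
Mark all vertices, and let $\Sigma$ and $\Sigma'$ be the sets of attainable red sizes in $H$ and $H'$. Let $b$ and $b'$ be the largest differences between successive elements of these sets. We may assume that $b\ge b'$.

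By Theorem~\ref{thm:gap}, $\Sigma$ contains all integers of some interval $[p,p+b]$. The set $\Sigma'$ runs from $0$ to $|H'|$ in steps of at most $b$. Splitting $H$ and $H'$ separately therefore attains every integer in $[p,\,p+b+|H'|]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

If $n\le C$, then all shares are zero, and any partition meeting the specification will do. Assume that $n>C$, and write $\mu_i=\MMS_i^C$. Define a network on $\agents$ by setting, for $j\ne i$,
\[
\omega(i,j)=\begin{cases}\min\{1,\,v_i(j)/\mu_i\}&\text{if }\mu_i>0,\\ 1&\text{if }\mu_i=0.\end{cases}
\]
If $\mu_i>0$, then $i$ has weight at least $1$ into each of the $C$ groups that witness her share. So all degrees are at least $C$. Also, $d(i,\pi(i))\ge1$ implies $u_i(\pi)\ge\mu_i$. It is therefore enough to meet the specification with $1$-cohesive sets.

{\bf Stage 1: cutting into pieces.} By Lemma~\ref{lem:third}, rescaled, a $\Lambda^{j+1}$-core with at least two marked vertices can be cut into two $\Lambda^j$-cores, each holding between one third and two thirds of the marked vertices. We cut \emph{by size} when all vertices are marked, and \emph{by leaders} when only the leaders are marked.

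Starting from $\agents$, cut by size every piece with more than $\eps n/6$ agents. All resulting pieces have more than $\eps n/18$ and at most $\eps n/6$ agents. There are at least $6/\eps\ge6k$ of them, so we can reserve $2(k-1)$ pieces that contain no leader. Group these into pairs with unions $U_1,\dots,U_{k-1}$. Then $|U_j|\le\eps n/3$.

Continue to cut the other pieces by size until each has at most $\eps n/18$ agents. Then cut them by leaders until each contains at most one leader. Call the resulting pieces \emph{small}.

Any agent takes part in at most $\lceil\log_{3/2}(18/\eps)\rceil$ cuts by size and at most $\lceil\log_{3/2}k\rceil$ cuts by leaders. Since $k\le1/\eps$, this is at most $h(\eps)$ cuts in total. By the choice of $C$, all cuts can be carried out, and all reserved and small pieces are $\Lambda$-cores.

By Lemma~\ref{lem:pair}, each $U_j$ has an interval $[p_j,q_j]\subseteq[0,|U_j|]$ of attainable red sizes with $q_j-p_j\ge\eps n/18$.

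{\bf Stage 2: filling the coalitions.} We construct $P_1,\dots,P_{k-1}$ in turn. Start $P_j$ with the small piece containing $\ell_j$ and, if $j>1$, the blue part of $U_{j-1}$. The number $r_j$ of agents still missing satisfies
\[
r_j\ge\eps n-\frac{\eps n}{18}-\frac{\eps n}{3}>\frac{\eps n}{3}\ge q_j .
\]
There are $r_j+\sum_{l>j}n_l$ unassigned agents. The sets $U_j,\dots,U_{k-1}$ and the pieces of the later leaders account for at most
\[
(k-j)\Bigl(\frac{\eps n}{3}+\frac{\eps n}{18}\Bigr)\le\sum_{l>j}n_l
\]
of them. So the unused small pieces without a leader contain at least $r_j$ agents.

Add such pieces to $P_j$ until the number of missing agents is at most $q_j$. Each piece has at most $q_j-p_j$ agents, so this number now lies in $[p_j,q_j]$. Choose a split of $U_j$ with exactly that red size, and add its red part to $P_j$. Now $|P_j|=n_j$.

Finally, let $P_k$ consist of all remaining agents. It has size $n_k$ and contains $\ell_k$. Every coalition is a union of $1$-cohesive sets, and so is $1$-cohesive. \qed

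\subsection{Consequences and Limits}

\begin{corollary}\label{cor:FA}
Let $\eps\in(0,1/2]$ and $C=C(\eps)$. For every $\FA$ game and every $\eps$-specification, some partition $\pi$ meets the specification and places each agent $i$ with at least $\lfloor f_i/C\rfloor$ of her friends. If $f_{\min}\ge C$, then this partition satisfies
\[
u_i(\pi)\ge\frac{\eps}{2C}\,f_i\quad\text{for all }i,
\qquad\text{and hence}\qquad
\ESW(\pi)\ge\frac{\eps}{2C}\,\max_{\pi'}\ESW(\pi'),
\]
where the maximum is over all partitions, with no constraints.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with value $1$ for friends and $0$ for enemies. Suppose that $f_{\min}\ge C$, and put $g_i=\lfloor f_i/C\rfloor\ge1$. Each coalition has at most $(1-\eps)n$ members, so
\[
u_i(\pi)\ge g_i-(1-\eps)\ge\eps g_i\ge\frac{\eps f_i}{2C}.
\]
No partition has egalitarian welfare above $f_{\min}$.
\end{proof}

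\begin{corollary}\label{cor:bisection}
Let $s\ge1$ be an integer, and let $D$ be a digraph without loops or parallel arcs whose minimum out-degree is at least $C(1/3)\cdot s$. For any two distinct vertices $u$ and $v$, there is a partition of $V(D)$ into two sets whose sizes differ by at most one, such that $u$ and $v$ lie in different sets and both sets induce minimum out-degree at least $s$.
\end{corollary}

\begin{proof}
Treat out-neighbors as friends. Apply Corollary~\ref{cor:FA} with $\eps=1/3$, sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and leaders $u$ and $v$.
\end{proof}

The lower bound on the coalition sizes cannot be dropped, and $C$ has to grow as $\eps$ decreases.

\begin{example}\label{ex:circulant}
Let $\agents=\mathbb Z_n$ and $F_i=\{i+1,\dots,i+f\}$. A coalition in which everyone has a friend contains a directed cycle of friendships, and every such cycle has at least $n/f$ members.

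If $f<1/\eps$ and $n$ is large and even, then the sizes $\lceil\eps n\rceil$ and $n-\lceil\eps n\rceil$ belong to an $\eps$-specification, and $\lceil\eps n\rceil<n/f$. So some agent is left without a friend. Taking $f=C$ shows that Theorem~\ref{thm:main} fails for every integer $C<1/\eps$.
\end{example}

\section{Conclusions and Future Work}

We proved that, for any friendship graph, prescribed coalition sizes of at least $\eps n$ are compatible with giving every agent an $\eps^{O(1)}$ fraction of her friends, rounded down. The same holds for maximin shares under arbitrary nonnegative additive values.

The main question left open is computational. Our proof relies on the theorems of Brouwer and Borsuk--Ulam and on a smallest absorbing set, and we do not know how to find the partitions in polynomial time. An efficient algorithm would give a constant-factor approximation of the egalitarian welfare for $\FA$ games with such size constraints and $f_{\min}\ge C$.

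A second question is the best value of $C(\eps)$, which we have placed between $1/\eps$ and $O(\eps^{-54})$. Is it $O(1/\eps)$? Finally, it would be useful to know what can be guaranteed with the short lists used in practice, for instance whether three friends per agent always allow two given agents to be separated~\cite{MMS22}.

\end{document}
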